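\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}

\title{An Elementary Risk Analysis of\\ Tensor-Based Regression and Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We give a short proof of the excess risk bounds of Wimalawarne, Tomioka, and Sugiyama for the \emph{overlapped trace norm}, the \emph{latent trace norm}, and the \emph{scaled latent trace norm}.
We first use convexity to replace the loss by a linear function, one sample at a time.
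We then bound all unfoldings of a Gaussian tensor through one moment of a matrix--vector product.
Finally, Markov's inequality gives the three bounds together.
The proof needs no Rademacher variables, Gaussian comparison theorem, Gaussian concentration, or covering numbers.
It also removes the logarithmic term from the original bounds and applies to unbounded Lipschitz losses.
\end{abstract}

\section{Introduction}

Covariates such as videos \citep{kim07} and brain images \citep{zhou13} are naturally stored as \emph{tensors}.
A linear predictor for such data is itself a tensor, and it can be encouraged to have low rank by constraining the trace norms of its unfoldings.
Three common ways of doing so are the \emph{overlapped trace norm} \citep{liu09}, the \emph{latent trace norm} \citep{ts13}, and the \emph{scaled latent trace norm} \citep{wst14}.

For Gaussian covariates and a Lipschitz loss, \citet[Theorems 1--3]{wts15} bounded the excess risk under each of these norms.
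Their proof has two stages.
The first is the Rademacher complexity argument \citep{bm02}, which invokes Hoeffding's inequality, McDiarmid's inequality, symmetrization, and the contraction principle.
The second estimates a dual norm of a Gaussian tensor for each regularizer.
It invokes formulas for the dual norms, Gordon's theorem, and the Gaussian tail bound for the spectral norm, and then integrates a union bound.
The results are restated in the survey of \citet{liu23}, and related bounds have been obtained for tensor completion \citep{wym17} and for penalized least squares \citep{ryc15}.
We are not aware of a different proof of them.

More recently, \citet{dm26} bounded the injective norm of a random tensor by high moments of its projections on random vectors, avoiding both Gaussian comparison and nets.
Earlier forms of this idea are the estimation of maxima by moments \citep{bar02} and of matrix norms by a random test vector \citep{dix83}.

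In this paper, we replace each stage of the original proof by a short calculation, given in full.
For the first stage, one chain of convexity inequalities does the work of symmetrization and contraction.
For the second, we combine the test vector idea with the following observation.
For an $a\times b$ Gaussian matrix, the moment of order about $2\sqrt{ab}$ produces Gordon's quantity $\sqrt a+\sqrt b$, and \emph{the product $ab$ is the same for every unfolding of a tensor}.
One moment therefore handles all modes.
Its order is so high that the maximum over the modes costs only a constant factor, and raising the order gives any desired confidence.

Section~2 fixes the learning problem and the norms.
Section~3 states two lemmas and the risk bounds and relates them to earlier work, and Section~4 concludes.
The whole proof is in Appendix~A.
Appendix~B contains an example that explains what the constants must depend on.

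\subsection*{Notation}
A tensor $\cW\in\mathbb{R}^{n_1\times\cdots\times n_K}$ has $N=\prod_k n_k$ entries, and we put $n_{\backslash k}=N/n_k$.
The unfolding $W_{(k)}$ is the $n_k\times n_{\backslash k}$ matrix of these entries whose rows are indexed by the $k$th index.
The ranks of the unfoldings are the multilinear ranks.
We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $\|\cdot\|_{\mathrm F}$, $\|\cdot\|_{\op}$, $\|\cdot\|_{\tr}$ for the Frobenius, spectral, and trace norms.
Throughout, $\cG$ is a tensor with independent standard Gaussian entries, and
\begin{equation*}
d_k=\sqrt{n_k}+\sqrt{n_{\backslash k}} .
\end{equation*}

\section{Learning with Tensor Regularization}

In this section, we recall the setting of \citet[Section 4]{wts15}.

\subsection{Problem Formulation}
Let $(\cX_i,y_i)$, $i=1,\ldots,m$, be independent copies of a pair $(\cX,y)$ in which $\cX$ is distributed as $\cG$.
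The target $y$ may depend on $\cX$ in any way.
The loss $l(\cdot,y)$ is $\Lambda$-Lipschitz for every $y$, and $\E|l(0,y)|<\infty$, so that risks are finite.
The empirical and expected risks are
\begin{equation*}
\hat R(\cW)=\frac1m\sum_{i=1}^m l(\langle\cW,\cX_i\rangle,y_i),
\qquad
R(\cW)=\E\, l(\langle\cW,\cX\rangle,y).
\end{equation*}
Given a norm $\|\cdot\|_\star$, let $\hat\cW$ and $\cW^0$ be minimizers of $\hat R$ and $R$, respectively, on the ball $T=\{\cW:\|\cW\|_\star\le B_0\}$.
Since $\hat R(\hat\cW)\le\hat R(\cW^0)$, the excess risk satisfies
\begin{equation}
R(\hat\cW)-R(\cW^0)\le\Delta:=\max_{\cW\in T}\big[R(\cW)-R(\cW^0)-\hat R(\cW)+\hat R(\cW^0)\big].
\label{eq:delta}
\end{equation}
Taking $\cW=\cW^0$ shows that $\Delta\ge0$.

\subsection{Overlapped Trace Norms}
The overlapped trace norm and its scaled variant charge for every unfolding of the same tensor:
\begin{equation*}
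\|\cW\|_{\mathrm{overlap}}=\sum_{k=1}^K\|W_{(k)}\|_{\tr},
\qquad
\|\cW\|_{\mathrm{soverlap}}=\sum_{k=1}^K\frac{1}{\sqrt{n_k}}\|W_{(k)}\|_{\tr}.
\end{equation*}

\subsection{Latent Trace Norms}
The latent and scaled latent trace norms split the tensor into $K$ parts and charge for one unfolding of each.
With infima over all decompositions $\cW=\cW^{(1)}+\cdots+\cW^{(K)}$,
\begin{equation*}
\|\cW\|_{\mathrm{latent}}=\inf\sum_{k=1}^K\|W^{(k)}_{(k)}\|_{\tr},
\qquad
\|\cW\|_{\mathrm{scaled}}=\inf\sum_{k=1}^K\frac{1}{\sqrt{n_k}}\|W^{(k)}_{(k)}\|_{\tr}.
\end{equation*}

\section{Theoretical Risk Analysis}

In this section, we state the two steps of the argument and the resulting bounds (see Appendix~A for the proofs).
The first step removes the loss and the targets:

\begin{lem}\label{lem:linear}
For every $p\ge1$,
\begin{equation*}
\E\Delta^p\le\E\Big(\frac{2\Lambda}{\sqrt m}\max_{\cW\in T}\langle\cW-\cW^0,\cG\rangle\Big)^p .
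\end{equation*}
\end{lem}

The inequality itself is not new, since it follows from symmetrization and the contraction principle of \citet[Theorem 4.12 and its proof]{lt91}.
We keep their scheme of treating one sample at a time, and we use the formula for a sum of two maxima from the proof for $p=1$ by \citet{mz03}.
Midpoint convexity takes the place of the second sample and the random signs.
A comparison of two pairs of numbers, which is the simplest case of weak majorization \citep{mo79}, takes the place of the usual case analysis.

The second step controls all unfoldings at once:

\begin{lem}\label{lem:moment}
Let $t\ge0$, $q=\lceil\sqrt N+t\rceil$, and
$\displaystyle\Gamma_t=\max_k\frac{\|G_{(k)}\|_{\op}}{d_k+\sqrt t}$.
Then $\E\,\Gamma_t^{2q}\le e^q$.
\end{lem}

The proof begins with inequality \eqref{eq:probe}, which is the matrix case of \citet[Theorem 2.1]{dm26} averaged over a Gaussian matrix; we derive it directly.
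What we add is the choice of one exponent $q$ for all modes.

The bounds for the different norms differ only in the following quantities, where $(r_1,\ldots,r_K)$ are the multilinear ranks of $\cW^0$:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Norm $\star$ & $\gamma_\star$ & $d_\star$ & $\kappa_\star$\\ \hline\hline
overlap & $\sum_k\sqrt{r_k}$ & $\min_k(\sqrt{n_k}+\sqrt{n_{\backslash k}})$ & $1$\\ \hline
latent & $\sqrt{\min_k r_k}$ & $\max_k(\sqrt{n_k}+\sqrt{n_{\backslash k}})$ & $1$\\ \hline
scaled & $\sqrt{\min_k(r_k/n_k)}$ & $\max_k(n_k+\sqrt N)$ & $\max_k\sqrt{n_k}$\\ \hline
soverlap & $\sum_k\sqrt{r_k/n_k}$ & $\min_k(n_k+\sqrt N)$ & $\min_k\sqrt{n_k}$\\ \hline
\end{tabular}
\end{center}

\begin{thm}\label{thm:main}
Let $\star$ be any of these norms, and suppose that $\|\cW^0\|_{\mathrm F}\le B$ and $B_0\le B\gamma_\star$.
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
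\begin{equation}
R(\hat\cW)-R(\cW^0)\le c_1\Lambda B\,\frac{\gamma_\star d_\star}{\sqrt m}+c_2\sqrt{\frac{\log(2/\delta)}{2m}},
\label{eq:main}
\end{equation}
where the constants can be chosen as follows.
\begin{itemize}
\item[(a)] For any $\Lambda$-Lipschitz loss, $c_1=4e$ and $c_2=4\sqrt2\,e\Lambda B_0\kappa_\star$. If $\delta\ge e^{-\sqrt N}$, then $c_1=4e$ and $c_2=0$ suffice.
\item[(b)] If the loss also takes values in an interval of length $L$, then $c_1=2\sqrt e$ and $c_2=2L$.
\end{itemize}
\end{thm}

The first three rows of the table give Theorems 1, 2, and 3 of \citet{wts15}, and the fourth gives the variant stated after them.
For the two latent norms, the original bounds have $d_\star+C\sqrt{2\log K}$ in place of $d_\star$, so we obtain them with $C=0$.
The original statements leave the constants unspecified.
Tracing their proof gives $c_1=2$, against $2\sqrt e<3.3$ in part~(b).

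The two parts cover the two possible readings of the original theorems.
Their stated hypothesis is Lipschitz continuity alone, and this is part~(a).
It includes the logistic loss, though not the squared loss, which is not Lipschitz on $\mathbb{R}$.
Their proof applies the inequalities of Hoeffding and McDiarmid in the form valid for losses with values in $[0,1]$.
Under that assumption, part~(b) gives absolute constants.
Without it, $c_2$ cannot be absolute.
Appendix~B shows that the factor $\Lambda B_0\kappa_\star$ in part~(a) is necessary for both latent norms, and necessary up to a factor of $K$ for the overlapped norm.

Apart from the moments of the $\chi^2$ distribution, the probabilistic tools in part~(a) are the inequalities of Jensen and Markov.
Part~(b) adds one application of the bounded differences inequality \citep{mcd89}:
if a function $F$ of $m$ independent variables changes by at most $c$ when any one variable is changed, then with probability at least $1-\delta$,
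\begin{equation}
F\le\E F+c\sqrt{m\log(1/\delta)/2}.
\label{eq:mcd}
\end{equation}

\section{Conclusion and Future Work}

We have derived the excess risk bounds for the overlapped and latent trace norms and their scaled versions from one convexity argument and one Gaussian moment.
The choice of norm enters only through H\"older's inequality.

The replacement step in Lemma~\ref{lem:linear} uses only the symmetry of the covariates, and the moment method of \citet{dm26} applies to a class of non-Gaussian entries.
It would be useful to find an equally short analysis for correlated covariates, such as those arising from video and EEG recordings.

\appendix
\section*{Appendix A}
This appendix proves the statements of Section~3.

\medskip\noindent
\textit{Proof of Lemma~\ref{lem:linear}}:
Define random functions on $T$ by
\begin{equation*}
f_i(\cW)=l(\langle\cW,\cX_i\rangle,y_i)-l(\langle\cW^0,\cX_i\rangle,y_i),
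\qquad
h_i(\cW)=\Lambda\langle\cW-\cW^0,\cX_i\rangle,
\end{equation*}
and let $\bar f=\E f_i$, so that $m\Delta=\max_T\sum_i(\bar f-f_i)$.
The Lipschitz condition gives
\begin{equation}
|f_i(\cW)|\le|h_i(\cW)|,
\qquad
|f_i(\cV)-f_i(\cW)|\le|h_i(\cV)-h_i(\cW)|.
\label{eq:lip}
\end{equation}
As $T$ is compact, all maxima below are attained and all expectations are finite.

Let $\Phi(x)=\max(x,0)^p$, which is convex and nondecreasing.
Fix a continuous function $a$ on $T$ and put $\Psi(v)=\Phi(\max_T(a+v))$, which is convex in the function $v$.
We claim that
\begin{equation}
\E\Psi(\bar f-f_i)
\le\E\,\frac{\Psi(2f_i)+\Psi(-2f_i)}2
\le\E\,\frac{\Psi(2h_i)+\Psi(-2h_i)}2
=\E\Psi(2h_i).
\label{eq:chain}
\end{equation}
The first inequality holds because $\bar f-f_i$ is the midpoint of $2\bar f$ and $-2f_i$, and $\Psi(2\bar f)\le\E\Psi(2f_i)$ by Jensen's inequality.
The equality holds because $\cX_i$ and $-\cX_i$ have the same distribution.

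The middle inequality holds for each value of the sample.
Indeed, let $P\ge Q$ be the two numbers $\max_T(a\pm2f_i)$, and let $P'\ge Q'$ be the two numbers $\max_T(a\pm2h_i)$.
Then
\begin{equation*}
P=\max_T(a+2|f_i|),
\qquad
P+Q=\max_{\cV,\cW\in T}\big(a(\cV)+a(\cW)+2|f_i(\cV)-f_i(\cW)|\big),
\end{equation*}
and the same formulas with $h_i$ give $P'$ and $P'+Q'$.
By \eqref{eq:lip}, $\epsilon:=P'-P\ge0$ and $Q-\epsilon\le Q'$.
Convexity and then monotonicity of $\Phi$ give
\begin{equation*}
\Phi(P)+\Phi(Q)\le\Phi(P+\epsilon)+\Phi(Q-\epsilon)\le\Phi(P')+\Phi(Q'),
\end{equation*}
which proves \eqref{eq:chain}.

Now apply \eqref{eq:chain} for $i=1,\ldots,m$ in turn, conditionally on the other samples, with $a=\sum_{j<i}2h_j+\sum_{j>i}(\bar f-f_j)$.
We obtain $\E\Phi(m\Delta)\le\E\Phi(\max_T\sum_i2h_i)$.
This is the assertion, since $\sum_i\cX_i$ is distributed as $\sqrt m\,\cG$.
\QEDB

\medskip\noindent
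\textit{Proof of Lemma~\ref{lem:moment}}:
Let $M_n=n(n+2)\cdots(n+2q-2)$ be the $q$th moment of the $\chi^2$ distribution with $n$ degrees of freedom.
Fix $k$, write $G=G_{(k)}$, and let $g\in\mathbb{R}^{n_{\backslash k}}$ be an independent standard Gaussian vector.
If $v$ is a top right singular vector of $G$, then $\|G\|_{\op}|v^\top g|\le\|Gg\|_2$.
Given $G$, the number $v^\top g$ is standard Gaussian.
Given $g$, the vector $Gg$ is $\|g\|_2$ times a standard Gaussian vector in $\mathbb{R}^{n_k}$.
Taking moments of order $2q$ therefore gives
\begin{equation}
M_1\,\E\|G\|_{\op}^{2q}\le M_{n_k}M_{n_{\backslash k}}.
\label{eq:probe}
\end{equation}

Put $s=\sqrt N+t$, so that $q-1\le s\le q$.
The inequality of arithmetic and geometric means gives $M_n\le(n+q-1)^q\le(n+s)^q$.
Concavity of the logarithm gives
$\log M_1=\sum_{j=1}^q\log(2j-1)\ge\frac12\int_0^{2q}\log x\,dx$, so $M_1\ge(2q/e)^q\ge(2s/e)^q$.
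Since $n_kn_{\backslash k}=N$ and $N/s\le\sqrt N$,
\begin{equation*}
\big(\E\|G\|_{\op}^{2q}\big)^{1/q}
\le\frac e2\cdot\frac{(n_k+s)(n_{\backslash k}+s)}{s}
=\frac e2\Big(n_k+n_{\backslash k}+s+\frac Ns\Big)
\le\frac e2\,(d_k^2+t).
\end{equation*}
Thus each ratio in the definition of $\Gamma_t$ has $2q$th moment at most $(e/2)^q$.

All modes with $n_k=1$ give the same ratio, and there are at most $\log_2N$ other modes.
Since $N\le q^2$ and $q\le2^{q-1}$, the number of distinct ratios is at most $1+2\log_2q\le2q\le2^q$.
Bounding the maximum of their $2q$th powers by the sum gives $\E\,\Gamma_t^{2q}\le2^q(e/2)^q=e^q$.
\QEDB

\medskip\noindent
\textit{Proof of Theorem~\ref{thm:main}}:
For any decomposition $\cW=\sum_k\cW^{(k)}$, H\"older's inequality for the trace and spectral norms gives
\begin{equation*}
|\langle\cW,\cG\rangle|
\le\sum_k\|G_{(k)}\|_{\op}\|W^{(k)}_{(k)}\|_{\tr}
\le\Gamma_t\sum_k(d_k+\sqrt t)\|W^{(k)}_{(k)}\|_{\tr}.
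\end{equation*}
For the two latent norms, take the infimum over decompositions.
For the two overlapped norms, put all of $\cW$ in a mode that attains the minimum in $d_\star$.
Using $\sqrt{n_k}\,d_k=n_k+\sqrt N$ for the scaled norms, we find in all four cases that
\begin{equation}
\max_{\cW\in T}|\langle\cW,\cG\rangle|\le D_t\Gamma_t,
\qquad\text{where } D_t=B_0(d_\star+\kappa_\star\sqrt t).
\label{eq:holder}
\end{equation}

(a) Take $t=\max(0,\log(1/\delta)-\sqrt N)$ and $q=\lceil\sqrt N+t\rceil$.
By \eqref{eq:holder}, $\langle\cW-\cW^0,\cG\rangle\le2D_t\Gamma_t$ on $T$.
Lemma~\ref{lem:linear} with $p=2q$ and Lemma~\ref{lem:moment} give $\E\Delta^{2q}\le(4\Lambda D_t/\sqrt m)^{2q}e^q$.
By Markov's inequality,
\begin{equation*}
\Pr\big(\Delta>4e\Lambda D_t/\sqrt m\big)\le e^{-q}\le\delta .
\end{equation*}
Now \eqref{eq:main} follows from \eqref{eq:delta}, because $D_t\le B\gamma_\star d_\star+B_0\kappa_\star\sqrt t$ and $t\le\log(2/\delta)$.
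If $\delta\ge e^{-\sqrt N}$, then $t=0$ and the second term is absent.

(b) Since $\E\langle\cW^0,\cG\rangle=0$, Lemma~\ref{lem:linear} with $p=1$ and \eqref{eq:holder} give $\E\Delta\le2\Lambda D_0\,\E\Gamma_0/\sqrt m$.
Here $D_0\le B\gamma_\star d_\star$, and $\E\Gamma_0\le\sqrt e$ by Lemma~\ref{lem:moment} and Jensen's inequality.
As $|f_i|\le L$, changing one sample changes $\Delta$ by at most $2L/m$.
Hence \eqref{eq:mcd} and \eqref{eq:delta} give \eqref{eq:main}.
\QEDB

\section*{Appendix B}
This appendix shows that $c_2$ cannot be an absolute constant for unbounded losses.
It is not used in the proof of Theorem~\ref{thm:main}.

Let $\Lambda,B_0>0$, and let $\cU$ be a tensor with one entry equal to $1$ and all others equal to $0$.
Then $\pm\rho\,\cU\in T$, where $\rho=B_0\kappa_\star$ for the two latent norms and $\rho=B_0/K$ for the overlapped norm.
Take $l(z,y)=-\Lambda yz$ and $y=\xi\,\mathrm{sign}\langle\cU,\cX\rangle$, where $\xi$ is independent of $\cX$ and equals $1$ with probability $3/4$ and $-1$ otherwise.
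Then $R(\cW)=-\Lambda\langle\cW,\cU\rangle/\sqrt{2\pi}$, so $R(\cW^0)\le-\Lambda\rho/\sqrt{2\pi}$.

Condition on $\xi_1=\cdots=\xi_m=-1$, an event of probability $4^{-m}$.
By the law of large numbers for $\frac1m\sum_iy_i\cX_i$, the function $\hat R$ then converges in probability, uniformly on $T$, to $-2R$, whose minimum on $T$ is negative.
So for large $m$, we have $R(\hat\cW)>0$ with conditional probability greater than $1/2$.
The excess risk therefore exceeds $\Lambda\rho/\sqrt{2\pi}$ with probability greater than $\delta=4^{-m}/2$.

With this $\delta$ and with $c_1$ and $c_2$ independent of $m$ and $\delta$, the right-hand side of \eqref{eq:main} tends to $c_2\sqrt{\log2}$ as $m\to\infty$.
The same is true if $C\sqrt{2\log K}$ is added to $d_\star$.
Hence any such bound requires $c_2\ge\Lambda\rho/\sqrt{2\pi\log2}$.

\end{document}
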